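# THE GREEDY *b*-MATCHING NEEDS POLYNOMIALLY MANY PASSES IN SEMI-STREAMING SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy $b$-matching of an edge-weighted graph, which is the output of the $b$-Suitor algorithm, is determined by one threshold per vertex. We prove that these $n$ numbers cannot be found in a few sweeps over the graph with memory nearly linear in $n$. For every $\varepsilon>0$ there is a $\delta>0$ such that a randomized algorithm that makes $p$ passes, keeps $s$ bits, and decides whether a given edge is matched must have $p^2s\ge n^{1+\delta}$. The bound is unconditional. It holds for simple bipartite graphs with polynomially bounded weights and capacities at most $n^\varepsilon$, even when every adjacency list arrives sorted by weight. Conversely, $O(\sqrt n\log n)$ passes and $O(n)$ words suffice for all simple graphs with polynomially bounded weights. The lower bound uses polynomially large capacities, and it concerns algorithms with less memory than is needed to list the matched edges.

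**Key words.** $b$-matching, greedy algorithm, streaming algorithms, lower bounds, communication complexity

**AMS subject classifications.** 68Q17, 68Q11, 68R10, 05C85

## 1. Introduction.

We determine, up to the value of the exponent, how many times a graph must be read to compute its greedy $b$-matching in memory nearly linear in the number of vertices. The Greedy algorithm considers the edges from heaviest to lightest. It accepts an edge unless one of its endpoints $v$ already has $b(v)$ accepted edges. The result has at least half the maximum weight [16].

Khan et al. [13], extending the Suitor algorithm [14], showed that this matching can be found without sorting the edges globally. In their $b$-Suitor algorithm a vertex works through its own adjacency list, and it consults only one number about each neighbor, the lowest offer that the neighbor holds. Their fastest variant extracts a small batch of heavy edges from each list and returns to the list when the batch runs out. In an application to data privacy this reduced the memory from quadratic to linear, and in their experiments most vertices needed only one batch.

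The final lowest offers determine the whole matching, however large the capacities are. This suggests a question. Can some algorithm always find these offers in a few sweeps over the lists, while keeping only a few numbers per vertex? One sweep is enough if the edges are globally sorted. If the weights are polynomially bounded and any $(1/2-\gamma)$-approximation will do, then $O(\gamma^{-1}\log n)$ sweeps are enough: round the weights to powers of $1+\gamma$ and spend one sweep on each class. We show that for the greedy matching itself the answer is no.

Our results are the following.

1. With $n\operatorname{polylog}n$ bits of memory, $n^{\Omega(1)}$ passes are necessary. This holds for randomized algorithms, for simple bipartite graphs with capacities at most $n^\varepsilon$, and for sorted adjacency lists (Theorem 6.3).
2. The same bound holds for computing the exact weight of the greedy $b$-matching and for many-to-many stable matching. It also bounds the number of communication rounds between two processors that share the vertices and exchange nearly linear messages (Corollary 6.4).
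3. For simple graphs with polynomially bounded weights and arbitrary capacities, a deterministic algorithm based on partial sorting uses $O(n)$ words and $O(\sqrt n\log n)$ passes (Theorem 3.2).

The exponent in the lower bound is small, and we have not optimized it. The bound does not cover $b=1$, or memory proportional to $\sum_v b(v)$.

Section 2 gives definitions, earlier work, and the results that we cite. Section 3 presents the algorithm. Section 4 constructs a query problem that needs many rounds, and section 5 shows how the Greedy algorithm can evaluate it. Section 6 proves the lower bound, and section 7 concludes.

## 2. Background.

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Each vertex has a nonnegative integer capacity $b(v)$. The weights $W(e)$ are distinct positive integers of $O(\log n)$ bits; ties can be broken by the names of the endpoints. A $b$-matching $M$ has at most $b(v)$ edges at each vertex $v$, and $v$ is *saturated* if it has exactly $b(v)$. Induction on the edges in decreasing order of weight gives the following characterization.

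> $(\ast)$ A $b$-matching $M$ is the greedy one if and only if every edge $e\notin M$ has an endpoint that is saturated by edges of $M$ heavier than $e$.

For the greedy matching, let the *threshold* $\theta(v)$ be the weight of the lightest matched edge at $v$ if $v$ is saturated, and $0$ otherwise. Put $\theta(v)=\infty$ if $b(v)=0$. An edge $uv$ is matched exactly when $W(uv)\ge\max\{\theta(u),\theta(v)\}$.

A *streaming algorithm* knows $V$ and $b$, reads the edges in $p$ passes in an order it does not control, and keeps $s$ bits. Memory $s=n\operatorname{polylog}n$ is called *semi-streaming* [10]. In a stream of *sorted adjacency lists*, the vertices come one at a time, each with all of its edges in decreasing order of weight. Our algorithm works for every order of the edges, and our lower bound holds even for sorted adjacency lists.

**2.1. Earlier work.** Most streaming work on matchings concerns approximation. One pass gives a $(1/2-\gamma)$-approximate weighted $b$-matching in memory nearly linear in the size of a largest $b$-matching [12]. Limits on approximation in one pass and in several passes are proved in [3] and [4]. For exact maximum matching, Guruswami and Onak [11] showed that semi-streaming algorithms need $\Omega(\log n/\log\log n)$ passes. Chen et al. [8] showed that $o(\sqrt{\log n})$ passes require nearly quadratic memory. We know of no earlier superlogarithmic pass bound for greedy matchings or $b$-matchings.

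Polynomial pass bounds are known for the lexicographically first maximal independent set and for minimum cuts with exponentially large weights [1], and for core numbers [2]. These problems can simulate general circuits, in which one decision is copied to many places.

The Greedy algorithm cannot copy. Suppose the residual capacities in two runs differ by one unit at one vertex. On the next edge the runs either act alike, or the discrepancy moves to the other endpoint. It never grows. For $b=1$ the problem is in fact complete for comparator circuits, which have no fan-out [9, 15].

This is the main obstacle to a lower bound. As in [1, 4, 8], we want the answer to one subproblem to select the next subproblem. Without copying, every selection weakens the signal that carries the answer by a constant factor, so a direct construction stops after $O(\log n)$ selections.

We overcome this with two ideas. First, we restore a signal by adding the answers of many *independent* subproblems, since a sum of $r$ random signs has magnitude about $\sqrt r$. No hidden information is duplicated, so an algorithm gains nothing from the repetition. Second, we keep the selections made so far in the high-order digits of the residual capacities. All the alternative subproblems can then share the same vertices, and the selections survive any number of repetitions.

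**2.2. Results that we use.** A *parallel query algorithm* reads bits of a string $z\in\{0,1\}^N$ in rounds. The positions read in a round depend only on earlier rounds. We use the round-preserving lifting theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi, specialized to the inner product.

THEOREM 2.1 ([7, section 5]). *There is a constant $c_0$ with the following property. Let $f$ be a partial function on $\{0,1\}^N$, and let $d=c_0\lceil\log_2N\rceil$. For each $i\le N$, Alice holds $X_i\in\{0,1\}^d$ and Bob holds $Y_i\in\{0,1\}^d$, and $z_i=\langle X_i,Y_i\rangle \bmod 2$. Suppose a public-coin protocol with $t$ rounds and $C$ bits computes $f(z)$ with probability at least $2/3$ whenever $f(z)$ is defined. Then a randomized parallel query algorithm with at most $t$ rounds and $O(C/d+1)$ queries in total computes $f$ with probability at least $3/5$.*

We also use two classical facts.

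* A sum of independent $0/1$ random variables with total variance $\sigma^2$ takes each value with probability at most $1/\sigma$ [5].
* Shearsort sorts a $D\times D$ array into snake order in $O(\log D)$ phases. The phases alternately sort all rows and all columns in fixed directions, and the first and last are row phases [17].

## 3. An algorithm based on partial sorting.

The algorithm works in phases. At the start of a phase, all edges of weight at least $\tau$ have been decided; initially $\tau=\infty$. We know the residual capacity $c(v)$ of every vertex and the threshold of every saturated vertex. An undecided edge is *live* if both endpoints have positive residual capacity.

Let $k=\lceil\sqrt n\rceil$. Each vertex considers only a batch of its heaviest edges, as in [13] and as in the usual kernel for small matchings. The batches are not stored, since each is described by its lightest weight.

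**Algorithm 1.** One phase.

1. The *batch* of $v$ consists of its $c(v)+k$ heaviest live edges. An edge is *kept* if it is in the batches of both endpoints.
2. A kept edge is *safe* if, at each endpoint $v$, it is among the $c(v)$ heaviest kept edges. The other kept edges are *doubtful*.
3. Store the $2k^2$ heaviest doubtful edges, and let $\tau'$ be the least of their weights. If there are fewer than $2k^2$, store them all and put $\tau'=0$.
4. Find the greedy $c$-matching $M'$ of the kept edges of weight at least $\tau'$.
5. Find the heaviest live edge $e$ of weight at least $\tau'$ that is not kept and has no endpoint saturated by heavier edges of $M'$. Put $\tau=W(e)+1$ if $e$ exists, and $\tau=\tau'$ otherwise.
6. Accept the edges of $M'$ of weight at least $\tau$, and update $c$ and $\theta$. Stop if $\tau=0$.

LEMMA 3.1. *Each phase makes the same decisions as the Greedy algorithm. Each phase but the last saturates at least $k$ new vertices.*

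*Proof.* By step 5, every live edge of weight at least $\tau$ that is not kept has an endpoint saturated by heavier edges of $M'$. The first claim follows from $(\ast)$.

Suppose the edge $e$ exists. It lies outside the batch of an endpoint $v$, and $v$ is unsaturated when $e$ is reached. Thus more than $k$ edges in the batch of $v$ were rejected because their other endpoints became saturated. These endpoints are distinct, since $G$ is simple.

Now suppose $e$ does not exist and $\tau'>0$. Assign each stored edge to an endpoint $v$ at which its rank among the kept edges exceeds $c(v)$. A vertex that is assigned $i\ge1$ edges has at least $c(v)+i$ kept edges of weight at least $\tau'$, and at least $i$ of them are rejected. Hence at least $k^2$ kept edges are rejected. A saturated vertex $u$ causes at most $k$ of these rejections, because $c(u)$ of its at most $c(u)+k$ kept edges are matched. So at least $k$ vertices become saturated. ∎

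THEOREM 3.2. *For a simple graph with $O(\log n)$-bit weights and arbitrary capacities, the thresholds of the greedy $b$-matching can be computed deterministically with $O(n)$ words in $O(\sqrt n\log n)$ passes.*

*Proof.* There are at most $\sqrt n+1$ phases. Steps 1 and 2 each ask for an edge of prescribed rank at every vertex. A simultaneous binary search on the weights finds these edges with $O(n)$ words in $O(\log n)$ passes. We can then classify any edge as it arrives.

Every safe edge of weight at least $\tau'$ belongs to $M'$. In one pass we count the heavier safe edges at both endpoints of every stored edge. We then decide the stored edges in memory, in order of weight. One more binary search finds the weight at which $M'$ saturates each vertex. Steps 5 and 6 then take one pass each. ∎

## 4. A query problem that needs many rounds.

A *problem* $F$ consists of a distribution on bit strings, called instances, and a function $\mathrm{val}$ from its support to $\{-1,+1\}$ with mean zero. Consider a deterministic parallel query algorithm that makes $x_t$ queries in round $t$. Define
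$$\mathrm{cost}=\mathbb E\sum_t\sqrt{x_t},\qquad \mathrm{gain}=\mathbb E\Big[\mathbb E[\mathrm{val}\mid\text{all answers}]^2\Big].$$
The *hardness* $H(F)$ is the largest number such that $\mathrm{cost}\ge H(F)\cdot\mathrm{gain}$ for every algorithm. By averaging, the inequality extends to randomized algorithms if we also condition on their coins. Measuring cost per unit of squared bias is in the spirit of Ben-David and Blais [6]. The square root makes the measure sensitive to rounds.

We build problems in three ways, and give each problem a *size*.

* $\mathrm{Bit}$ is one uniform bit, with value $+1$ if the bit is $1$. Its size and hardness are both $1$.
* $\mathrm{Tree}_\ell(F)$ places independent instances of $F$ at the nodes of a complete binary tree of depth $\ell$. The *true path* starts at the root and turns left or right according to the value at each node. The value of the tree is the value at the leaf of the true path. The size is $(\ell+1)\,\mathrm{size}(F)$.
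* $\mathrm{Sum}_\lambda(F)$ has parameters $g=2^\lambda$, $r=g^2$, and $R=\lambda g$. Take $r$ independent instances of $F$ with values $y_1,\dots,y_r$, and put $P_i=y_1+\dots+y_i$. Condition on the event
$$|P_r|\ge g\quad\text{and}\quad |P_i|\le R\ \text{ for all } i. \tag{4.1}$$
The value is the sign of $P_r$, and the size is $r\,\mathrm{size}(F)$.

The size counts only the bits on true paths. Up to logarithmic factors, it will be the number of vertices of our graph.

Suppose an input consists of independent components. The inputs that produce a given sequence of answers form a subcube, so the components remain independent given the answers. Write $\xi_u$ for the conditional mean of the value of component $u$. It depends only on the bits read in $u$. Write $\xi_u(t)$ for its value after round $t$, and $x_{u,t}$ for the number of queries to $u$ in that round.

LEMMA 4.1. *Suppose the components are independent and $u$ is an instance of $F$. Let $\mathcal E$ be an event determined by the other components, and let $T$ be a stopping time for the rounds. Then*
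$$\mathbb E\Big[1_{\mathcal E}\sum_{t\le T}\sqrt{x_{u,t}}\Big]\ \ge\ H(F)\,\mathbb E\big[1_{\mathcal E}\,\xi_u(T)^2\big].$$

*Proof.* Fix the other components so that $\mathcal E$ holds, and stop after round $T$. This gives an algorithm for $F$ whose final conditional mean is $\xi_u(T)$. Apply the definition of hardness and average. ∎

**4.1. Trees increase the hardness.**

LEMMA 4.2. *For $\ell\ge1$ we have $H(\mathrm{Tree}_\ell(F))\ge \ell\,H(F)/20$.*

*Proof.* Fix an algorithm and write $H=H(F)$. Let $\mathcal E_u$ be the event that node $u$ is on the true path, and let $\pi_u(t)$ be its conditional probability after round $t$. The children of $u$ have probabilities $\pi_u(1\pm\xi_u)/2$.

Take any set $U$ of nodes, with a stopping time $T_u$ for each. Both $x_{u,t}$ and the event $t\le T_u$ are determined after round $t-1$. Lemma 4.1 and the Cauchy–Schwarz inequality therefore give
$$H\sum_{u\in U}\mathbb E\big[1_{\mathcal E_u}\xi_u(T_u)^2\big]\le\mathbb E\sum_t\sum_{u\in U:\,t\le T_u}\pi_u(t-1)\sqrt{x_{u,t}}\le\mathbb E\sum_t\sqrt{x_t}\,\Big(\sum_{u\in U:\,t\le T_u}\pi_u(t-1)^2\Big)^{1/2}. \tag{4.2}$$

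First let $U$ be the set of internal nodes. Call $u$ *resolved* if $|\xi_u|\ge1/2$ after some round. Let $T_u$ be the first such round, or the last round if there is none. At any time, $\pi_u^2$ exceeds the sum of the squared probabilities of its children by $\pi_u^2(1-\xi_u^2)/2$. These differences are nonnegative and telescope to at most $1$. Hence the sum of $\pi_u^2$ over the internal nodes with $|\xi_u|<1/2$ is at most $8/3$. By (4.2),
$$\mathbb E[\text{number of resolved internal nodes on the true path}]\le 4\sqrt{8/3}\,\frac{\mathrm{cost}}H\le 7\,\frac{\mathrm{cost}}H. \tag{4.3}$$

Next let $U$ be the set of leaves. Call a leaf *heavy* when $\pi_u>(3/4)^{\ell/2}$. At such a time more than $\ell/2$ of its ancestors have $|\xi|\ge1/2$. By (4.3), the leaf of the true path ever becomes heavy with probability at most $14\,\mathrm{cost}/(\ell H)$.

Let $T_u$ be the first round after which the leaf $u$ is heavy, or the last round if there is none. The probabilities of the leaves sum to $1$, so (4.2) gives
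$$\sum_{u\in U}\mathbb E\big[1_{\mathcal E_u}\xi_u(T_u)^2\big]\le(3/4)^{\ell/4}\,\frac{\mathrm{cost}}H.$$

At the end, the conditional mean of the value of the tree is $\sum_{u\in U}\pi_u\xi_u$. Its square is at most $\sum_{u\in U}\pi_u\xi_u^2$. We separate the cases in which the true leaf does or does not become heavy, and obtain
$$\mathrm{gain}\le\sum_{u\in U}\mathbb E\big[1_{\mathcal E_u}\xi_u^2\big]\le\Big(\frac{14}\ell+(3/4)^{\ell/4}\Big)\frac{\mathrm{cost}}H.$$
The lemma follows because $\ell(3/4)^{\ell/4}\le6$. ∎

**4.2. Sums lose only a constant.** Solving $r$ instances side by side multiplies the cost by about $\sqrt r$. The next lemma shows that this factor is necessary for a sum, up to a constant that does not depend on $r$.

LEMMA 4.3. *There is an absolute constant $K\ge1$ such that, for all sufficiently large $\lambda$ and every $F$, we have $H(\mathrm{Sum}_\lambda(F))\ge\sqrt r\,H(F)/K$.*

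*Proof.* In this proof $\mathbb P$ and $\mathbb E$ refer to $r$ independent instances, before conditioning on (4.1). Let $\nu$ be the conditioned distribution. Fix an algorithm for $\nu$, and let it halt after any round whose answers are impossible under $\nu$.

Let $\mathcal B$ be the event that $|P_i|>R$ for some $i$. Put $\mathcal U_\pm=\{\pm P_r\ge g\}$ and $\mathcal A_\pm=\mathcal U_\pm\setminus\mathcal B$. For large $\lambda$, Hoeffding's maximal inequality and the central limit theorem give
$$\mathbb P(\mathcal B)\le2e^{-\lambda^2/2}\le r^{-2},\qquad \mu:=\mathbb P(\mathcal A_+)=\mathbb P(\mathcal A_-)\ge1/8.$$

Reveal the answers one at a time, so that only one $\xi_i$ changes in each step. In this proof, time counts these steps. For an event $\mathcal A$ that depends on $y_1,\dots,y_r$, let $f_{\mathcal A}$ be its conditional probability. This is a martingale and a multilinear function of $(\xi_1,\dots,\xi_r)$. Write $f_\pm=f_{\mathcal A_\pm}$ and $Z=\sum_i\xi_i^2$.

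We *interrupt* the algorithm as soon as $Z\ge r/2$ or $\min\{f_+,f_-\}<\mu/2$. Let $T$ be the time of the interruption, or the final time if there is none. Put $\zeta=\mathbb E\,Z(T)$. We bound the cost from below and the gain from above in terms of $\zeta$.

*The cost.* The probability of a sequence of answers under $\nu$ is $(f_++f_-)/(2\mu)$ times its probability under $\mathbb P$. This ratio is always at most $4$, and it is at least $1/2$ before an interruption. Let $T'$ be the round that contains step $T$. Finishing that round does not decrease $\mathbb E Z$. Lemma 4.1 gives
$$H(F)\,\zeta\le\mathbb E\sum_{t\le T'}\sum_i\sqrt{x_{i,t}}\le\sqrt r\ \mathbb E\sum_{t\le T'}\sqrt{x_t}\le2\sqrt r\cdot\mathrm{cost}, \tag{4.4}$$
where the cost is measured under $\nu$.

*A variance bound.* We claim that
$$\mathbb E\,(f_\pm(T)-\mu)^2=O(\zeta/r). \tag{4.5}$$
Martingale increments are orthogonal. Hence, if all partial derivatives of $f_{\mathcal A}$ have absolute value at most $L$ before a stopping time $S$, then
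$$\mathbb E\,(f_{\mathcal A}(S)-f_{\mathcal A}(0))^2\le L^2\,\mathbb E\,Z(S). \tag{4.6}$$
By symmetry it suffices to treat $f_+=f_{\mathcal U_+}-f_{\mathcal U_+\cap\mathcal B}$. We bound the two terms separately.

The derivative of $f_{\mathcal U_+}$ in $\xi_i$ is half the conditional probability that $\sum_{k\ne i}y_k$ takes one particular value. Before $T$, the number of positive terms in this sum has conditional variance at least $(r-1-Z)/4\ge r/16$. So (4.6) applies with $S=T$ and $L=2/\sqrt r$.

Now put $f=f_{\mathcal U_+\cap\mathcal B}$. The conditional distribution of $y$ has density $\prod_i(1+\xi_iy_i)$ with respect to the uniform distribution. The Cauchy–Schwarz inequality gives, for every $\xi\in[-1,1]^r$,
$$f\le\Big(\mathbb P(\mathcal B)\prod_i(1+\xi_i^2)\Big)^{1/2}\le e^{Z/2}/r.$$
Thus $f\le e/r$ wherever $Z\le2$. By multilinearity, the partial derivatives of $f$ have absolute value at most $e/r$ wherever $Z\le1$.

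Let $S$ be the earlier of $T$ and the first time that $Z>1$. Then $Z(S)\le2$ and $\mathbb P(S<T)\le\mathbb E Z(S)\le\zeta$. By (4.6), $\mathbb E(f(S)-f(0))^2\le(e/r)^2\zeta$. Since $f$ is a martingale with values in $[0,1]$, we also have
$$\mathbb E\,(f(T)-f(S))^2\le\mathbb E\big[1_{S<T}\,f(S)\big]\le(e/r)\,\zeta.$$
This proves (4.5).

*The gain.* By Markov's inequality and (4.5), an interruption has probability $O(\zeta/r)$ under $\mathbb P$, and hence under $\nu$. If there is no interruption, the final conditional mean of the value under $\nu$ is $(f_+-f_-)/(f_++f_-)$, and the denominator is at least $\mu$. Therefore
$$\mathrm{gain}\le O(\zeta/r)+4\mu^{-2}\,\mathbb E\,(f_+(T)-f_-(T))^2=O(\zeta/r).$$
Together with (4.4), this proves the lemma. ∎

The quantity that matters below is $H(F)^2/\mathrm{size}(F)$. A sum divides it by at most $K^2$, while a tree multiplies it by at least $\ell/800$.

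## 5. Evaluating the problem with the Greedy algorithm.

**5.1. Token networks.** A *token network* is a directed acyclic graph, possibly with parallel arcs. Each node has a nonnegative supply of tokens and an ordered list of outgoing arcs. A node that holds $x$ tokens, counting its supply and those it receives, sends one token along each of its first $x$ arcs. A node without outgoing arcs is a *sink*. We require that no other node holds more tokens than it has outgoing arcs.

LEMMA 5.1. *A token network without parallel arcs can be represented by a simple bipartite graph with two vertices per node and weights $1,\dots,m$. Each arc $e$ corresponds to an edge $e^+$ that is in the greedy $b$-matching if and only if $e$ carries a token.*

*Proof.* Make vertices $u^+$ and $u^-$ for each node $u$. For an arc $e=(u,v)$ make edges $e^+=u^+v^-$ and $e^-=u^-v^+$. If $u$ is a sink, give both of its vertices capacity $\mathrm{indeg}(u)$. Otherwise put
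$$b(u^+)=\mathrm{indeg}(u)+\mathrm{supply}(u),\qquad b(u^-)=\mathrm{outdeg}(u)-\mathrm{supply}(u).$$
Assign decreasing weights while going through the nodes in topological order. At node $u$, take the edges $e^+$ of its outgoing arcs in list order, and then their edges $e^-$ in reverse order.

Let $M$ contain $e^+$ for every arc with a token and $e^-$ for every arc without one. The capacities at the sinks are respected. Suppose another node $u$ receives $i$ tokens and holds $x=i+\mathrm{supply}(u)$. Then $M$ has $(\mathrm{indeg}(u)-i)+x=b(u^+)$ edges at $u^+$, and $i+(\mathrm{outdeg}(u)-x)=b(u^-)$ edges at $u^-$. At each of these two vertices, the matched edges are heavier than the unmatched edges that come from outgoing arcs of $u$. Every arc leaves some node, so $M$ satisfies $(\ast)$. ∎

**5.2. Pointers, bundles, and gadgets.** Fix an integer $q\ge1$ and a *pointer* $h\in\{0,\dots,q-1\}$. A *bundle* of *width* $k$ and *value* $x\in\{0,\dots,k\}$ is a set of $kq$ arcs that carry $kh+x$ tokens in total. A *signal* is a bundle of width one. Widths and values add under disjoint unions.

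To *sort* a bundle, send its arcs into a new node with $kq$ outgoing arcs. We call this node a *sorter*. For $i=1,\dots,k$, its outgoing arcs numbered $i,\ i+k,\ \dots,\ i+(q-1)k$ form a signal. The value of this signal is $1$ if $i\le x$ and $0$ otherwise. The wiring does not depend on $h$.

From now on every bit of an instance is shared between Alice and Bob as in Theorem 2.1, and some arcs depend on their shares. The *answer* of an instance is $1$ if its value is $+1$, and $0$ otherwise.

A $(q,w,a)$-*gadget* for $F$, where $a\le w$, is a piece of network built from $q$ instances $z_0,\dots,z_{q-1}$ of $F$. It has $2wq$ input arcs, $2wq$ output arcs, and no supplies or sinks. It has the following property for every pointer $h$:

> If the input is a bundle of width $2w$ and value $w$, then $a$ designated disjoint sets of output arcs are signals whose value is the answer of $z_h$.

We call $w$ the *workspace* and $a$ the *amplitude*. Tokens are conserved, so if the answer is $v$, the other output arcs form a bundle of width $2w-a$ and value $w-av$. We can always lower the amplitude by designating fewer signals.

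The first gadget is the only one that touches the shares directly. Its number of nodes does not depend on $q$.

LEMMA 5.2. *There is a number $\Gamma=O(d^2)$ with the following property. Let $D=4^\Lambda$, and suppose $w\ge\Gamma D$ and $\Gamma q\le D$. Then $\mathrm{Sum}_\Lambda(\mathrm{Bit})$ has a $(q,w,\sqrt D)$-gadget made of two sorters and $\Gamma D$ other nodes, called gates. Each gate has indegree and outdegree at most $2q$, and no two gates are joined by parallel arcs. The shares affect only the heads of arcs between gates, and they do not affect any degree. The arcs at each gate depend on the shares of at most one player.*

*Proof.* The inner product of two $d$-bit strings modulo $2$ has a formula with $O(d^2)$ literals and binary AND and OR operations. We turn this formula into a small network, the *template*.

For each occurrence of a literal, make two entry nodes and two relay nodes, each with one incoming and one outgoing arc. The first entry node is to receive a token, and the second is not. Join the entry nodes to the relays straight if the literal is true, and crosswise if it is false. The first relay then sends a token exactly when the literal is true.

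For each operation, make a node with two incoming and two outgoing arcs. Its first outgoing arc carries the OR of its inputs, and the second carries the AND. Unused arcs leave the template. Number the nodes $0,\dots,\Gamma-1$ in an order that is topological for all values of the literals.

Take a copy of the template for each instance $c\in\{0,\dots,q-1\}$ and each bit position $i\in\mathbb Z_D$. The gates are the pairs in $\{0,\dots,\Gamma-1\}\times\mathbb Z_D$. Identify node $\gamma$ of copy $(c,i)$ with the gate
$$(\gamma,\ i+\gamma c \bmod D).$$
Each gate hosts exactly one node for each $c$, and it lists its outgoing arcs in increasing order of $c$. An arc from $\gamma$ to $\gamma'$ in instance $c$ shifts the second coordinate by $(\gamma'-\gamma)c$. Since $\Gamma q\le D$, these shifts are distinct modulo $D$ for distinct $c$. So no parallel arcs arise between gates.

Sort the input bundle, which gives $w$ signals of value $1$ and $w$ of value $0$. Send a signal of value $1$ to each gate that hosts first entry nodes, and a signal of value $0$ to each gate that hosts second entry nodes.

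We claim that all arcs of the copies with $c<h$ carry tokens, that no arc of a copy with $c>h$ does, and that the copies with $c=h$ behave like the template. This holds for the arcs that leave entry gates. Consider another gate, whose nodes have $k\in\{1,2\}$ inputs each. By induction it receives $kh$ tokens from the instances $c<h$, together with the tokens of its node in instance $h$. The first $kh$ tokens fill exactly the outgoing arcs of the instances $c<h$, and the rest leave as in the template. This proves the claim.

Hence the result arcs of all $qD$ copies form a bundle of width $D$ whose value is the number of ones in $z_h$. By (4.1), this number is at least $(D+\sqrt D)/2$ if the answer is $1$, and at most $(D-\sqrt D)/2$ otherwise. Sort the bundle and designate its middle $\sqrt D$ signals. All arcs not used elsewhere are outputs. ∎

The second gadget appends a binary digit to the pointer and later removes it. Note that $\mathrm{Tree}_0(F)=F$.

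LEMMA 5.3. *Let $a\le w/2$ be even. A $(q,w,a)$-gadget for $F$, a $(2q,a/2,a')$-gadget for $\mathrm{Tree}_{\ell-1}(F)$, and two sorters can be combined into a $(q,w,a')$-gadget for $\mathrm{Tree}_\ell(F)$.*

*Proof.* Apply the first gadget to the $q$ root instances, and let $v$ be the answer at the root of $z_h$. Sort the remaining output, which has width $2w-a$ and value $w-av$. This gives $w-a$ signals of value $1$, then $a$ signals of value $1-v$, and then $w-a$ signals of value $0$.

Collect the $a$ answer signals, $a/2$ signals of value $1$, and $a/2$ signals of value $0$. These $2aq$ arcs carry
$$2ah+av+a/2=a(2h+v)+a/2$$
tokens. With respect to $2q$ instances and the pointer $2h+v$, they form a bundle of width $a$ and value $a/2$. Feed it to the second gadget, in which the left and right subtrees of $z_c$ have indices $2c$ and $2c+1$.

Let $y$ be the answer of the selected subtree, which is the answer of $z_h$. The designated outputs of the second gadget are $2a'q$ arcs that carry $a'(2h+v+y)$ tokens. Add $a'$ of the signals of value $1-v$. We now have $3a'q$ arcs that carry $3a'h+a'(1+y)$ tokens. For the original pointer $h$, this is a bundle of width $3a'$ and value $a'(1+y)$. After sorting, its middle $a'$ signals have value $y$. ∎

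The third gadget restores the amplitude. It uses the same workspace for all $r$ terms of a sum.

LEMMA 5.4. *Suppose $4R$ divides $w$, where $R=\lambda2^\lambda$. Then $r=4^\lambda$ gadgets for $F$ with parameters $(q,w/4,w/(2R))$, and $O(r)$ sorters, can be combined into a $(q,w,w/(4\lambda))$-gadget for $\mathrm{Sum}_\lambda(F)$.*

*Proof.* Put $\alpha=w/(4R)$, and let $y_i$ and $P_i$ refer to $z_h$. We maintain two bundles $A$ and $A'$ of width $w$. After $i$ steps their values are $w/2+\alpha P_i$ and $w/2-\alpha P_i$. Sorting the input and dividing its signals evenly gives such bundles for $i=0$.

In step $i$, sort both bundles. By (4.1) their values lie between $w/4$ and $3w/4$. So in each of them the first $w/4$ signals have value $1$ and the last $w/4$ have value $0$. Feed these $w/2$ signals of $A'$ to the gadget for the $i$th terms of the $q$ instances. Move its $2\alpha$ answer signals to $A$, and return its other outputs to $A'$. Also move the first $\alpha$ and the last $\alpha$ sorted signals of $A$ to $A'$.

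Both widths are unchanged. The value of $A$ changes by $2\alpha(1+y_i)/2-\alpha=\alpha y_i$, and the value of $A'$ changes by the opposite amount. So the invariant is maintained.

After step $r$, sort $A$. Since $|P_r|\ge g$, the signals numbered $w/2+1,\dots,w/2+\alpha g$ all have the answer of $z_h$ as their value. There are $\alpha g=w/(4\lambda)$ of them. ∎

## 6. The lower bound.

Fix $\ell=\lceil1600K^2\rceil$. Let $\lambda_0\ge8$ be a power of two that is large enough for Lemma 4.3 and satisfies
$$2^{\lambda_0}\ge8\,(8\lambda_0)^\ell. \tag{6.1}$$
Put $\kappa=4(8\lambda_0)^\ell$. All of these are absolute constants.

Let $\varepsilon>0$ be given, let $\eta\in(0,\varepsilon/2]$ be a sufficiently small constant, and let $n$ be large. Hidden constants may now depend on $\eta$. Let $\Lambda$ be the largest power of two that is at most $\eta\log_2n$. Put $D=4^\Lambda\le n^\varepsilon$. Let $j$ be the largest integer with $\kappa^j\le D^{1/4}$, so that $j=\Theta(\log n)$.

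Start from $\mathrm{Sum}_\Lambda(\mathrm{Bit})$ and apply $\mathrm{Sum}_\lambda$ successively for
$$\lambda=2\Lambda,\ \Lambda,\ \Lambda/2,\ \dots,\ \lambda_0, \tag{6.2}$$
where terms after the first may be repeated. Call the result $F_0$, and define
$$F_{i+1}=\mathrm{Sum}_{\lambda_0}(\mathrm{Tree}_\ell(F_i)).$$

The repetitions serve only to adjust the size. Without them, $\log\mathrm{size}(F_j)$ is at most an absolute constant times $\Lambda$, so the size is at most $\sqrt n$ when $\eta$ is small. Repeating a term $\lambda$ multiplies the size by $4^\lambda$. We repeat $\Lambda$ a bounded number of times and each smaller term at most once, so that
$$\mathrm{size}(F_j)=\Theta(n/\log^3n).$$
The sequence (6.2) then has $O(\log\Lambda)$ terms. An instance of $F_j$ has $N\le2^{\ell j}\,\mathrm{size}(F_j)\le n^2$ bits, and hence $\Gamma=O(\log^2n)$.

LEMMA 6.1. *There is a constant $\delta>0$ such that $H(F_j)^2\ge n^{1+2\delta}$ for large $n$.*

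*Proof.* Lemma 4.3 gives $H(F_0)^2/\mathrm{size}(F_0)\ge K^{-O(\log\Lambda)}=\Lambda^{-O(1)}$. By Lemmas 4.2 and 4.3, each step from $F_i$ to $F_{i+1}$ multiplies this ratio by at least $\ell/(800K^2)\ge2$. Thus $H(F_j)^2\ge2^jn/\operatorname{polylog}n$, and $2^j=n^{\Omega(1)}$. ∎

LEMMA 6.2. *The shares of an instance of $F_j$ define a simple bipartite graph on $n$ vertices, with weights $1,\dots,m$ and capacities at most $n^\varepsilon$. A designated edge is in the greedy $b$-matching if and only if the instance has value $+1$. The capacities, the designated edge, and its weight do not depend on the shares. Each weighted adjacency list depends on the shares of at most one player.*

*Proof.* *The gadget.* We build a gadget for $F_j$ recursively, starting with $q=1$ and $w=D^{3/2}$. The innermost sums use Lemma 5.2. Every other sum uses Lemma 5.4, so a gadget for $F_i$ with workspace $w$ has amplitude $w/(4\lambda_0)$. Trees use Lemma 5.3.

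Passing from $F_{i+1}$ to $F_i$ divides the workspace by at most $\kappa$ and multiplies $q$ by at most $2^\ell\le\kappa$. The sums in (6.2) divide the workspace by $\Lambda^{O(1)}$. So every workspace is a power of two, and throughout the construction
$$D^{5/4}/\Lambda^{O(1)}\le w\le D^{3/2},\qquad q\le D^{1/4}.$$
Every $R$ is a power of two and is at most $2\Lambda D$. Hence, for large $n$, the conditions $4R\mid w$, $w\ge\Gamma D$, and $\Gamma q\le D$ all hold.

Lemma 5.4 also requires each term of a sum to have amplitude at least $w/(2\lambda2^\lambda)$ when its workspace is $w/4$. There are three cases.

1. For $\lambda=2\Lambda$ the requirement is $w/(4\Lambda D)\le\sqrt D$, which Lemma 5.2 provides.
2. For a later $\lambda$ in (6.2), the terms are sums with parameter at most $2\lambda$. Their amplitude is at least $w/(32\lambda)$, which suffices because $2^\lambda\ge16$.
3. For the sum in $F_{i+1}$, the terms are trees. By $\ell$ applications of Lemma 5.3, their amplitude is $w/(16\lambda_0(8\lambda_0)^\ell)$. This suffices by (6.1).

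Give each input arc of the whole gadget its own source node, and give half of these sources a supply of one. Give each output arc its own sink. Since $q=1$, an answer signal is a single arc. We designate one such arc.

*Removing parallel arcs.* Each sorter has at most $2wq\le D^2$ incoming arcs. Replace it by Shearsort on a $D\times D$ array, with one node for each row or column in each phase, and with the tokens sorted to the front. Cells without an incoming arc start empty. A row and a column share one cell, so there are no parallel arcs between phases. The outgoing arcs of the sorter leave from the first cells in snake order. The remaining cells end up empty and get no arc.

Every node now has at most $D$ outgoing arcs. For each array, list its incoming arcs so that arcs with the same tail are consecutive, and deal them cyclically to the $D$ rows. Each row receives at most $D$ arcs, and their tails are distinct.

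It remains to consider the arcs from an array to an entry gate. The gate receives one signal from a sorted bundle of width $2w\ge D$. The positions of these arcs are $2w$ apart, while a row holds $D$ consecutive positions. So their tails are distinct as well.

*Counting.* The construction uses $\mathrm{size}(F_j)/D$ gadgets from Lemma 5.2. Every other gadget has at least two subgadgets and adds $O(1)$ sorters for each of them. Thus there are $O(\mathrm{size}(F_j)/D)$ sorters, and the number of nodes is
$$O\Big(\frac{\mathrm{size}(F_j)}D\,(\Gamma D+D\log D)+D^{3/2}\Big)=O(n/\log n).$$

Apply Lemma 5.1, with a topological order that does not depend on the shares, and add isolated vertices to reach $n$. All capacities are at most $D$. The weight of an edge is determined by the tail of its arc and the position of the arc in its list. The claims about dependence on the shares now follow from Lemma 5.2. ∎

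We can now prove the main result.

THEOREM 6.3. *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. Suppose a randomized streaming algorithm with $p$ passes and $s$ bits decides, with probability at least $2/3$, whether a given edge belongs to the greedy $b$-matching. Then*
$$p^2s\ge n^{1+\delta}.$$
*This holds even for simple bipartite graphs with $n$ vertices, weights $1,\dots,m$, and capacities at most $n^\varepsilon$, presented as sorted adjacency lists. In particular, memory $n^{1+\delta/3}$ requires at least $n^{\delta/3}$ passes.*

*Proof.* Consider the graph of Lemma 6.2. Give Bob the adjacency lists that depend on his shares, and give Alice all the others. Put Alice's lists first in the stream. The players simulate the algorithm by sending its memory back and forth. This protocol has at most $2p$ rounds and $2ps$ bits, and it finds the value of every instance of $F_j$ with probability at least $2/3$.

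Theorem 2.1 gives a parallel query algorithm with at most $2p$ rounds and $O(ps)$ queries that succeeds with probability at least $3/5$. Its output has correlation at least $1/5$ with the value, so its gain is at least $1/25$. By the Cauchy–Schwarz inequality, its cost is at most $\sqrt{2p\cdot O(ps)}=O(p\sqrt s)$. Hence $p^2s=\Omega(H(F_j)^2)$, and Lemma 6.1 completes the proof. ∎

COROLLARY 6.4. *The bound $p^2s\ge n^{1+\delta}$ also holds, on simple bipartite graphs with polynomially bounded weights and capacities at most $n^\varepsilon$, for the following tasks.*

1. *Computing the thresholds, or the exact weight, of the greedy $b$-matching.*
2. *Deciding whether a given pair belongs to a many-to-many stable matching, from a stream of preference lists.*
3. *Deciding whether a given edge is in the greedy $b$-matching, when the vertices and their adjacency lists are partitioned adversarially between two processors that exchange $s$ bits in each of $p$ rounds.*

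*Proof.* The thresholds decide the designated edge. If we double all weights and add one to the weight of that edge, the greedy matching is unchanged, and the parity of its weight decides the edge. When every vertex ranks its edges by weight, $(\ast)$ says that the greedy $b$-matching is the unique stable one. The third statement is the communication bound established in the proof of Theorem 6.3. ∎

## 7. Conclusions.

For simple graphs with polynomially bounded weights and unrestricted capacities, the semi-streaming pass complexity of the greedy $b$-matching lies between $n^{\Omega(1)}$ and $O(\sqrt n\log n)$. So no order of proposals and no batching rule can guarantee to find the final offers of $b$-Suitor in polylogarithmically many sweeps with polylogarithmic memory per vertex. This is true although the Greedy algorithm has no fan-out, and although a slightly weaker approximation takes only logarithmically many sweeps.

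Two questions remain open. The first is the true exponent. The second is whether polylogarithmically many passes suffice when the memory is nearly linear in $n+\sum_v b(v)$, and in particular when $b=1$. Our construction stores its pointers in large capacities, so it does not answer that question.
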